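\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\bA}{\mathfrak{A}}
\newcommand{\bB}{\mathfr{B}}
\renewcommand{\bB}{\mathfrak{B}}
\newcommand{\bC}{\mathfrak{C}}
\newcommand{\bD}{\mathfrak{D}}
\newcommand{\bG}{\mathfrak{G}}
\newcommand{\bH}{\mathfrak{H}}
\newcommand{\bU}{\mathfrak{U}}
\newcommand{\bX}{\mathfrak{X}}
\newcommand{\bY}{\mathfrak{Y}}
\newcommand{\Fresse}{Fra\"{i}ss\'e}
\newcommand{\fm}[1]{\llbracket #1 \rrbracket}
\newcommand{\FBH}{\mathrm{FBH}}
\newcommand{\AP}{\mathrm{AP}}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\capa}{cap}

\title{AESO: a logic for amalgamation classes of every arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We introduce \emph{Amalgamation ESO (AESO)}, a fragment of existential second-order logic whose sentences can be recognised in polynomial time. It expresses precisely the constraint satisfaction problems (CSPs) of first-order reducts of finitely bounded homogeneous structures, with no restriction on the arities. Hence AESO has a P versus NP-complete dichotomy if and only if all of these CSPs are in P or NP-complete, as conjectured by Bodirsky and Pinsker. Bodirsky, Kn\"auer, and Starke obtained such a result for binary structures with their logic ASNP. Unlike ASNP, our logic is not a syntactic fragment of SNP. Inside monotone SNP we find a second logic with decidable syntax that describes only CSPs of this kind and expresses everything in ASNP and in connected guarded monotone SNP; the same authors asked for such a logic. Finally, we show that each increase of the arity yields new CSPs, even over binary input signatures.
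\end{abstract}

\section{Introduction}

Existential second-order logic (ESO) expresses exactly the problems in NP~\cite{Fagin}. Unless $\mathrm{P}=\mathrm{NP}$, it therefore expresses problems that are neither in P nor NP-complete~\cite{Ladner}. Feder and Vardi~\cite{FV} started the search for large fragments that avoid such problems. Their logic MMSNP is one, by its equivalence with finite-domain constraint satisfaction~\cite{FV,Kun} and the theorem of Bulatov and Zhuk~\cite{Bulatov,Zhuk}. Bodirsky and Pinsker conjectured that the dichotomy extends to the CSPs of all first-order reducts of finitely bounded homogeneous structures (see~\cite{BPP}). We denote this class of problems by $\FBH$, and write $\FBH_r$ if the relations of the homogeneous structure have arity at most $r$.

The definition of $\FBH$ is semantic: it requires that the finite models of a universal sentence have the amalgamation property (AP). It is thus not clear that $\FBH$ corresponds to a \emph{logic}, that is, to a decidable set of sentences. Bodirsky, Kn\"auer, and Starke~\cite{BKS} proved that $\FBH_2$ does. Their logic \emph{Amalgamation SNP (ASNP)} has a decidable syntax because the AP can be tested in binary signatures. The argument does not extend to higher arities. There, Rydval showed that testing the AP is 2NEXPTIME-hard~\cite{RydvalInside}, and that it is undecidable whether an SNP sentence describes a reduct of a finitely bounded homogeneous structure~\cite{RydvalICALP}. Guarded monotone SNP (GMSNP)~\cite{OBDA} allows all arities, but misses problems as simple as digraph acyclicity~\cite{BKS}.

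Our main result removes the restriction to binary structures. We define a fragment of ESO with polynomial-time decidable syntax, called \emph{Amalgamation ESO (AESO)}, that expresses exactly the problems in $\FBH$ (Theorem~\ref{thm:main}). No algorithm for the AP is needed. Instead, an AESO sentence guesses a solution together with a verification of the AP on small structures, and the more values the solution takes, the further the verification must go. If the AP holds, the verification always succeeds. If it fails, only boundedly many values can be used, and the sentence describes a finite-domain CSP. In both cases we obtain a problem in $\FBH$.

Checking a semantic condition up to a growing bound is an old idea. It appears in the enumeration of complexity classes by Landweber and Robertson~\cite{LR}, in Ladner's proof~\cite{Ladner}, and in the invariant logic of Blass and Gurevich (see~\cite{Gurevich,ChenFlum}). In those constructions the bound depends on the size of the input, which for us would destroy closure under disjoint unions. Letting it depend on the number of values in a solution is what keeps every sentence inside $\FBH$.

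The first-order part of an AESO sentence is not universal, and we give no algorithm that finds a template from the sentence. We therefore also introduce \emph{Local Amalgamation SNP (LASNP)}, a fragment of monotone SNP that has neither drawback (Section~\ref{sect:local}). Its syntax is decidable, it describes only problems in $\FBH$, and it contains ASNP and, up to equivalence, connected GMSNP of every arity (Section~\ref{sect:gmsnp}). A logic with these properties is requested in the fifth open problem of~\cite{BKS}. We do not know whether LASNP expresses all of $\FBH$. In Section~\ref{sect:hierarchy} we show that the classes $\FBH_r$ form a strict hierarchy and that both logics are more expressive than ASNP.

\section{Constraint Satisfaction Problems and Amalgamation}

Signatures are finite and relational, with positive arities. Structures are countable and may be finite or empty. Universal sentences quantify at least one variable, so they hold in the empty structure. The class of finite models of a sentence $\Phi$ is denoted by $\fm{\Phi}$. We write $\bA\to\bC$ if there is a homomorphism from $\bA$ to $\bC$, and $\Csp(\bC)$ for the class of all finite $\bA$ with $\bA\to\bC$. The union of two structures is formed by taking the unions of the domains and of the corresponding relations. The \emph{components} of a structure are the substructures induced by the connected components of its Gaifman graph.

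An \emph{amalgamation diagram} in a class $\mathcal K$ is a pair $(\bB_1,\bB_2)$ of members of $\mathcal K$ that induce the same structure on the possibly empty set $B_1\cap B_2$. An \emph{amalgam} is a structure $\bC\in\mathcal K$ with embeddings $e_i\colon\bB_i\to\bC$ that agree on $B_1\cap B_2$. The class has the \emph{AP} if every diagram has an amalgam.

A structure is \emph{homogeneous} if all isomorphisms between its finite substructures extend to automorphisms. Its \emph{age} consists of the finite structures that embed into it, and it is \emph{finitely bounded} if its age equals $\fm{\phi}$ for a universal sentence $\phi$. A \emph{first-order reduct} of $\bB$ is a structure with the same domain whose relations are first-order definable in $\bB$. We use two classical facts~\cite{Hodges}. For universal $\phi$, the class $\fm{\phi}$ has the AP if and only if it is the age of a homogeneous structure, called its \emph{\Fresse-limit}. Moreover, homogeneous structures in a finite relational signature are $\omega$-categorical and have quantifier elimination.

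\begin{definition}
A \emph{$\tau$-presentation} is a triple $\mathcal P=(\rho,\phi,\delta)$ where $\rho$ is a signature disjoint from $\tau$, $\phi$ is a universal $\rho$-sentence, and $\delta$ assigns to each $S\in\tau$ a quantifier-free $\rho$-formula $\delta_S(x_1,\dots,x_{\ar(S)})$. Equality may be used in $\phi$ and $\delta$. The presentation is \emph{$r$-ary} if all symbols in $\rho$ have arity at most $r$. For a $\rho$-structure $\bD$, we write $\delta(\bD)$ for the $\tau$-structure on $D$ in which each $S$ is defined by $\delta_S$.
\end{definition}

A presentation need not satisfy any amalgamation condition.

\begin{lemma}\label{lem:basic}
Let $r\geq 1$.
\begin{enumerate}
\item A problem is in $\FBH_r$ if and only if it has the form
\[ \{\bA \text{ finite} \mid \bA\to\delta(\bD)\text{ for some }\bD\in\fm{\phi}\} \]
for an $r$-ary presentation $(\rho,\phi,\delta)$ such that $\fm{\phi}$ has the AP.
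\item The CSP of every finite structure is in $\FBH_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the two facts above, the problems in $\FBH_r$ are the problems $\Csp(\delta(\bB))$ where $(\rho,\phi,\delta)$ is such a presentation and $\bB$ is the \Fresse-limit of $\fm{\phi}$. Since $\delta$ is quantifier-free, the finite substructures of $\delta(\bB)$ are, up to isomorphism, the structures $\delta(\bD)$ with $\bD\in\fm{\phi}$. This proves the first item.

For the second, name each element of the finite structure by its own unary predicate. These predicates form a homogeneous structure in which every relation is definable. Its age is axiomatised by saying that each element satisfies exactly one predicate and that distinct elements satisfy distinct predicates. \qed
\end{proof}

\section{Amalgamation ESO}

Throughout this section, $\mathcal P=(\rho,\phi,\delta)$ is an arbitrary $\tau$-presentation.

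\subsection{Checking Amalgamation on Small Sets}

We say that $\phi$ has $\AP_m$ if every amalgamation diagram $(\bB_1,\bB_2)$ in $\fm{\phi}$ with $|B_1\cup B_2|\leq m$ has an amalgam in $\fm{\phi}$. Such an amalgam can be chosen with at most $m$ elements, because $\phi$ is universal. Clearly $\AP_0$ holds, $\AP_{m+1}$ implies $\AP_m$, and $\fm{\phi}$ has the AP if and only if $\phi$ has $\AP_m$ for all $m$.

Let $\sigma:=\rho\cup\{U_1,U_2,V,F_1,F_2\}$, where $U_1,U_2,V$ are new unary symbols and $F_1,F_2$ are new binary symbols. Let
\[ t(m):=2^{\sum_{R\in\sigma}m^{\ar(R)}} \]
be the number of $\sigma$-structures on a fixed set of size $m$. The function $t$ is increasing, $t(0)=1$, and $t(m)\geq m+1$.

\begin{definition}
The \emph{capacity} $\capa(\phi)$ is $\infty$ if $\fm{\phi}$ has the AP. Otherwise it is $t(N+1)$, where $N$ is the largest number such that $\phi$ has $\AP_N$.
\end{definition}

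Without knowing the capacity, we can write down a first-order sentence whose finite models have exactly the sizes up to it. Its signature $\kappa$ consists of a unary symbol $M$ and, for each $R\in\sigma$, a symbol $R^\circ$ of arity $\ar(R)+1$. Every element $u$ of a $\kappa$-structure \emph{codes} a $\sigma$-structure on each subset $Y$ of the domain: the symbol $R$ denotes the set of tuples $\bar x$ over $Y$ with $R^\circ(u,\bar x)$. Let $\bX_u$ be the structure coded by $u$ on $M$. Let $\bB_1(u)$, $\bB_2(u)$, and $\bC(u)$ be the $\rho$-structures that $\bX_u$ induces on its sets $U_1$, $U_2$, and $V$.

The sentence $\chi_\phi$ states that there is an element $c\notin M$ such that:
\begin{description}
\item[(C1)] Distinct elements code distinct structures on $M\cup\{c\}$.
\item[(C2)] For every $R\in\sigma$, every $u$, and every $\bar x\in M^{\ar(R)}$, there is a $v$ such that $\bX_u$ and $\bX_v$ differ precisely in whether $\bar x$ belongs to $R$.
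\item[(C3)] For every $u$ with $\bB_1(u)\models\phi$ and $\bB_2(u)\models\phi$, there is a $v$ such that $\bC(v)\models\phi$ and the relations $F_1$ and $F_2$ of $\bX_v$ are the graphs of embeddings of $\bB_1(u)$ and $\bB_2(u)$ into $\bC(v)$ that agree on the common elements.
\end{description}
These conditions are first-order. For example, $\bB_i(u)\models\phi$ is expressed by replacing each atom $R(\bar x)$ of $\phi$ by $R^\circ(u,\bar x)$ and restricting each quantified variable $x$ to $M(x)\wedge U_i^\circ(u,x)$. The remaining parts depend only on $\rho$ and compare the coded relations symbol by symbol. We fix such a translation once and for all; it is computable in polynomial time, with arities written in unary.

\begin{lemma}\label{lem:clock}
For $n\geq 1$, the sentence $\chi_\phi$ has a model with $n$ elements if and only if $n\leq\capa(\phi)$.
\end{lemma}
\begin{proof}
The intervals $[t(m),t(m+1)]$ for those $m$ for which $\phi$ has $\AP_m$ cover exactly the integers $n$ with $1\leq n\leq\capa(\phi)$. It therefore suffices to show that there is a model of size $n$ if and only if $n$ lies in one of these intervals.

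Consider a model of size $n$ and put $m:=|M|$. Condition (C1) gives $n\leq t(m+1)$. Starting from any $\bX_u$ and changing one tuple at a time by (C2), we see that every $\sigma$-structure on $M$ is coded. In particular, $n\geq t(m)$. Now let $(\bB_1,\bB_2)$ be a diagram in $\fm{\phi}$ with at most $m$ elements. We may assume that $B_1\cup B_2\subseteq M$. Some $u$ codes the relations of $\bB_1\cup\bB_2$ together with $U_i:=B_i$. The two structures agree on their intersection, so $\bB_i(u)=\bB_i$, and (C3) provides an amalgam. Thus $\phi$ has $\AP_m$.

Conversely, suppose that $\phi$ has $\AP_m$ and $t(m)\leq n\leq t(m+1)$. Since $n\geq m+1$, a set of size $n$ contains a subset $M$ of size $m$ and an element $c\notin M$. For each $\sigma$-structure on $M$ choose one extension to $M\cup\{c\}$. Add further $\sigma$-structures on $M\cup\{c\}$ until there are $n$ distinct ones. Define the relations $R^\circ$ so that each of these structures is coded by exactly one element. Then (C1) holds. Every $\sigma$-structure on $M$ is coded, which gives (C2). If $u$ is as in (C3), then $(\bB_1(u),\bB_2(u))$ is a diagram with at most $m$ elements, so it has an amalgam whose domain is a subset of $M$. This amalgam and its two embeddings are coded by some $v$. \qed
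\end{proof}

\subsection{Defining Amalgamation ESO}

We use two more binary symbols, $E$ and $\approx$. The first divides the input into parts that are solved separately, and the second says which elements receive the same value. Both devices also occur in~\cite[Appendices A and B]{BKS}. For a formula $\theta$, let $\theta^{\approx}$ be the result of replacing $=$ by $\approx$. For a new variable $z$, let $\theta^z$ be obtained from $\theta^{\approx}$ by restricting each quantified variable $x$ to $E(z,x)$.

\begin{definition}\label{def:aeso}
The sentence $\Phi_{\mathcal P}$ existentially quantifies the symbols in $\rho\cup\kappa\cup\{E,\approx\}$. Its first-order part is the conjunction of
\begin{description}
\item[(A1)] the axioms stating that $E$ and $\approx$ are equivalence relations, that $\approx$ refines $E$, and that all relations in $\rho\cup\kappa$ are invariant under replacing entries by $\approx$-equivalent ones;
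\item[(A2)] the sentence $\forall z\,(\phi\wedge\chi_\phi)^z$;
\item[(A3)] for each $S\in\tau$, the sentence
$\forall\bar x\,\big(S(\bar x)\Rightarrow \delta_S^{\approx}(\bar x)\wedge\bigwedge_i E(x_1,x_i)\big)$.
\end{description}
\emph{Amalgamation ESO (AESO)} consists of the sentences $\Phi_{\mathcal P}$ for all presentations $\mathcal P$. The sentences for $r$-ary $\mathcal P$ form the fragment $\mathrm{AESO}_r$.
\end{definition}

As in monotone SNP, equality does not occur and the input relations occur only negatively. We reserve the names of the auxiliary symbols and variables, so that they are not used in presentations.

\begin{proposition}\label{prop:syntax}
It is decidable in polynomial time whether a given ESO sentence belongs to AESO.
\end{proposition}
\begin{proof}
Read off $\rho$ from the second-order prefix, $\phi$ from the place of $\phi^z$ in (A2), and $\delta$ from (A3). Reject if this does not yield a presentation $\mathcal P$. Otherwise compute $\Phi_{\mathcal P}$ and compare it with the given sentence. \qed
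\end{proof}

\subsection{AESO and CSPs}

\begin{lemma}\label{lem:semantics}
A finite $\tau$-structure $\bA$ satisfies $\Phi_{\mathcal P}$ if and only if every component of $\bA$ has a homomorphism to $\delta(\bD)$ for some $\bD\in\fm{\phi}$ with $|D|\leq\capa(\phi)$.
\end{lemma}
\begin{proof}
Consider an expansion of $\bA$ that satisfies (A1). For each class $X$ of $E$, the quotient $X/{\approx}$ carries a well-defined $(\rho\cup\kappa)$-structure. Induction on formulas shows that a sentence $\theta$ holds in this quotient if and only if $\theta^z$ holds for $z\in X$. Likewise, a tuple over $X$ satisfies $\delta_S^{\approx}$ if and only if its image in the quotient satisfies $\delta_S$.

Suppose that the expansion also satisfies (A2) and (A3). By (A3), each component of $\bA$ lies in one class $X$ of $E$. Let $\bD$ be the $\rho$-reduct of $X/{\approx}$. By (A2) and Lemma~\ref{lem:clock} we have $\bD\models\phi$ and $|D|\leq\capa(\phi)$. By (A3), the quotient map is a homomorphism from the component to $\delta(\bD)$.

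For the converse, choose for each component, with domain $X$, a homomorphism $h_X$ to a structure $\delta(\bD_X)$ as in the statement. Since $\phi$ is universal and $\delta$ is quantifier-free, we may pass to the image and assume that $h_X$ is surjective. The signatures $\rho$ and $\kappa$ are disjoint, so by Lemma~\ref{lem:clock} the structure $\bD_X$ expands to a model of $\phi\wedge\chi_\phi$. Let the classes of $E$ be the sets $X$. On each $X$, let $\approx$ be the kernel of $h_X$, and interpret the symbols in $\rho\cup\kappa$ by their preimages under $h_X$. Then (A1) holds, and $X/{\approx}$ is isomorphic to the chosen expansion of $\bD_X$. Hence (A2) and (A3) hold as well. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $r\geq 1$, a class of finite $\tau$-structures can be expressed in $\mathrm{AESO}_r$ if and only if it belongs to $\FBH_r$. In particular, AESO expresses precisely the CSPs of first-order reducts of finitely bounded homogeneous structures.
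\end{theorem}
\begin{proof}
Let $\mathcal P=(\rho,\phi,\delta)$ be an $r$-ary presentation.

\medskip\noindent
{\bf Claim 1.} If $\fm{\phi}$ has the AP and $\bB$ is its \Fresse-limit, then $\fm{\Phi_{\mathcal P}}=\Csp(\delta(\bB))$.

Here the capacity is infinite. By Lemma~\ref{lem:semantics}, a finite structure $\bA$ satisfies $\Phi_{\mathcal P}$ exactly if each of its components maps to a finite substructure of $\delta(\bB)$. This is equivalent to $\bA\to\delta(\bB)$.

\medskip\noindent
{\bf Claim 2.} If $\fm{\phi}$ does not have the AP, then $\fm{\Phi_{\mathcal P}}=\Csp(\bC)$ for a finite structure $\bC$.

Now the capacity is finite, so up to isomorphism there are finitely many $\bD\in\fm{\phi}$ with $|D|\leq\capa(\phi)$. Let $\bC$ be the disjoint union of the corresponding structures $\delta(\bD)$. A connected structure maps to $\bC$ if and only if it maps to one of the summands. The claim follows from Lemma~\ref{lem:semantics}.

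\medskip
The two claims and Lemma~\ref{lem:basic} show that $\fm{\Phi_{\mathcal P}}$ is always in $\FBH_r$. Conversely, by Lemma~\ref{lem:basic} every problem in $\FBH_r$ comes from an $r$-ary presentation with the AP, and by Claim~1 the sentence of this presentation expresses it. \qed
\end{proof}

\begin{corollary}
Every problem in AESO is in P or NP-complete if and only if the same holds for the CSPs of all first-order reducts of finitely bounded homogeneous structures.
\end{corollary}

ASNP expresses exactly $\FBH_2$~\cite{BKS}, so it has the same expressive power as $\mathrm{AESO}_2$. The application to treewidth in~\cite{BKS} also extends. Bodirsky and Dalmau~\cite[Corollary~1]{BD} proved that the CSP of an $\omega$-categorical structure is solved by a Datalog program on the instances of any fixed treewidth. First-order reducts of $\omega$-categorical structures are $\omega$-categorical, so Theorem~\ref{thm:main} gives the following.

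\begin{corollary}
For every fixed AESO sentence $\Phi$ and every fixed $k$, one can decide in polynomial time whether a finite structure of treewidth at most $k$ satisfies $\Phi$.
\end{corollary}

\section{Deciding Local Amalgamation}\label{sect:local}

We now turn to fragments of SNP. Let $\mathcal P=(\rho,\phi,\delta)$ be a presentation without equality, and put
\[ \Psi_{\mathcal P}:=\exists\rho\,\Big(\phi\wedge\bigwedge_{S\in\tau}\forall\bar x\,\big(S(\bar x)\Rightarrow\delta_S(\bar x)\big)\Big). \]
In prenex form this is a monotone SNP sentence: its first-order part is universal and equality-free, and the input symbols occur only negatively. A finite structure $\bA$ satisfies it if and only if $\bA\to\delta(\bD)$ for some $\bD\in\fm{\phi}$. Indeed, equality-free universal sentences remain true when all relations are pulled back along a map. Up to regrouping conjuncts, ASNP consists of the sentences $\Psi_{\mathcal P}$ where $\rho$ is binary and $\fm{\phi}$ has the AP.

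We drop the condition on $\rho$ and require instead that amalgams can be found by inspecting small substructures. A diagram $(\bB_1,\bB_2)$ is a \emph{one-point diagram} if $B_1\setminus B_2=\{p\}$ and $B_2\setminus B_1=\{q\}$. A tuple is \emph{mixed} if it contains both $p$ and $q$.

\begin{definition}
An \emph{amalgamation rule of width $n$} assigns to each $R\in\rho$ a $\rho$-formula $\alpha_R(p,q,\bar x)$, possibly with equality, that is a Boolean combination of existential formulas with at most $n$ quantified variables each. Applied to a one-point diagram, the rule adds to each relation $R$ of $\bB_1\cup\bB_2$ the mixed tuples $\bar a$ with $\bB_1\cup\bB_2\models\alpha_R(p,q,\bar a)$. The rule is \emph{correct for $\phi$} if the result satisfies $\phi$ for every one-point diagram in $\fm{\phi}$.

\emph{Local Amalgamation SNP (LASNP)} consists of the sentences $\Psi_{\mathcal P}$ for which some rule of width $n$ is correct for $\phi$, where $n$ is the number of variables quantified in $\phi$.
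\end{definition}

Rules of any width can be used by adding dummy variables to $\phi$.

\begin{theorem}\label{thm:local}
\begin{enumerate}
\item It is decidable whether an ESO sentence belongs to LASNP.
\item If $\Psi_{\mathcal P}$ is in LASNP, then $\fm{\phi}$ has the AP, and $\fm{\Psi_{\mathcal P}}=\Csp(\delta(\bB))$ for its \Fresse-limit $\bB$.
\item Every ASNP sentence is in LASNP.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Over a fixed finite set of variables there are finitely many quantifier-free formulas up to propositional equivalence. Hence we can compute a finite list that contains every rule of width $n$ up to equivalence. It remains to test a given rule for correctness.

Write $\phi=\forall\bar x\,\psi$. Let $\psi'$ be obtained from $\psi$ by replacing each atom $R(\bar y)$ by
\[ R(\bar y)\vee\Big(\bigvee_i y_i=p\;\wedge\;\bigvee_j y_j=q\;\wedge\;\alpha_R(p,q,\bar y)\Big). \]
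The rule is incorrect if and only if some finite $\rho$-structure has elements $p\neq q$ and a tuple $\bar x$ such that no relation contains a mixed tuple, $\phi$ holds after deleting $p$, $\phi$ holds after deleting $q$, and $\psi'(p,q,\bar x)$ is false. The conditions on $p,q,\bar x$ form a Boolean combination of existential formulas. So the whole statement can be written with a quantifier prefix of the form $\exists^*\forall^*$. As observed by Bernays and Sch\"onfinkel and by Ramsey (see~\cite{BGG}), such a sentence remains true in the substructure on its existential witnesses. Its finite satisfiability can therefore be decided by a bounded search.

(2) We show that every diagram has an amalgam with domain $B_1\cup B_2$ and with the inclusions as embeddings. We use induction on $|B_1\setminus B_2|+|B_2\setminus B_1|$. If one of the summands is $0$, the larger structure is an amalgam. If both are $1$, apply the rule. Otherwise, by symmetry, $|B_1\setminus B_2|\geq 2$. Choose $p\in B_1\setminus B_2$. By induction, $\bB_1-p$ and $\bB_2$ have an amalgam $\bC$ on $(B_1\cup B_2)\setminus\{p\}$. The pair $(\bB_1,\bC)$ is a diagram whose two differences have sizes $1$ and $|B_2\setminus B_1|$, so induction applies again. This proves the AP, and the second assertion follows as in Lemma~\ref{lem:basic}.

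(3) Suppose that $\rho$ is binary and $\fm{\phi}$ has the AP. Given a one-point diagram, take an amalgam and pull its relations back to $B_1\cup B_2$ along $e_1\cup e_2$. Since $\phi$ is equality-free, this gives a model of $\phi$ that arises from $\bB_1\cup\bB_2$ by adding mixed tuples. The only mixed tuples are $(p,q)$ and $(q,p)$. So there is a fixed finite list $\gamma_1,\dots,\gamma_s$ of ways to add them, an observation that also underlies the algorithm in~\cite{BKS}. The statement that $\gamma_j$ produces a model of $\phi$ is a universal formula in $p,q$ with $n$ quantified variables. Choosing the first $\gamma_j$ for which this formula holds is a correct rule of width~$n$. \qed
\end{proof}

\section{Guarded Monotone SNP}\label{sect:gmsnp}

A \emph{connected GMSNP sentence}~\cite{OBDA,BKS} with input signature $\tau$ existentially quantifies a signature $\eta$. Its first-order part is a conjunction of universally quantified, equality-free clauses
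\[ \beta_1\wedge\dots\wedge\beta_a\Rightarrow\gamma_1\vee\dots\vee\gamma_b \qquad (a\geq 1,\ b\geq 0). \]
The $\beta_i$ are $(\tau\cup\eta)$-atoms and form a connected structure on the variables of the clause. Each $\gamma_j$ is an $\eta$-atom all of whose variables occur in a single $\beta_i$.

\begin{theorem}\label{thm:gmsnp}
Every connected GMSNP sentence is equivalent over finite structures to an LASNP sentence.
\end{theorem}

It is known that these sentences describe problems in $\FBH$~\cite{BKS}. We use the translation to forbidden homomorphisms from that proof, and the method of naming pieces of forbidden structures due to Cherlin, Shelah, and Shi~\cite{CSS} and Hubi\v{c}ka and Ne\v{s}et\v{r}il~\cite{HN}. What has to be checked is that the amalgam is given by a rule.

\begin{proof}
Let $\Phi$ be the given sentence. Let $\lambda$ consist of $\tau\cup\eta$ and a symbol $\overline R$ of arity $\ar(R)$ for each $R\in\eta$. For each clause, view $\beta_1\wedge\dots\wedge\beta_a\wedge\overline{\gamma_1}\wedge\dots\wedge\overline{\gamma_b}$ as a connected $\lambda$-structure on the variables, and let $\mathcal F$ be the set of these structures. A $\lambda$-structure is \emph{$\mathcal F$-free} if no member of $\mathcal F$ maps to it homomorphically. A tuple is \emph{guarded} in a $\tau$-structure $\bA$ if all its entries occur in one tuple of a relation of $\bA$. A $\lambda$-expansion of $\bA$ is \emph{decided} if, for each $R\in\eta$, every guarded tuple of length $\ar(R)$ lies in $R$ or in $\overline R$.

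\medskip\noindent
{\bf Claim 1.} $\bA\models\Phi$ if and only if $\bA$ has a decided $\mathcal F$-free expansion.

If $\bA\models\Phi$, take witnessing relations and let $\overline R$ be the complement of $R$. Conversely, given such an expansion, restrict each $R\in\eta$ to its guarded tuples. Suppose that an assignment now violates a clause. The tuples of its body atoms are guarded, and hence so are those of its head atoms. Since the head atoms are false, the atoms $\overline{\gamma_j}$ hold in the expansion. So the assignment is a homomorphism from a member of $\mathcal F$, a contradiction.

\medskip
Let $n$ bound the arities in $\lambda$ and the sizes of the members of $\mathcal F$. A \emph{piece} $\pi=(\bG,\bar g)$ is a $\lambda$-structure $\bG$ with at most $n$ elements together with a non-empty tuple $\bar g$ of distinct \emph{roots} that meets every component of $\bG$. We say that $\pi(\bar a)$ holds in a structure if $\bG$ has a homomorphism to it that maps $\bar g$ to $\bar a$. Let $\rho$ contain a symbol $R_\pi$ of arity $|\bar g|$ for each isomorphism type of pieces. Each $R\in\lambda$ gives a piece that consists of one $R$-tuple of distinct roots; we denote its symbol by $\widehat R$.

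For a $\rho$-structure $\bX$, form the $\lambda$-structure $\bX^*$ by attaching to the set $X$, for every fact $R_\pi(\bar a)$ of $\bX$, a copy of $\pi$. The roots of the copy are identified with $\bar a$, and its other elements are new and are indexed by the fact. Every homomorphism $\bX\to\bY$ extends to a homomorphism $\bX^*\to\bY^*$, and $(\bX\cup\bY)^*=\bX^*\cup\bY^*$. Let $\mathcal K$ be the class of all finite $\bX$ such that $\bX^*$ is $\mathcal F$-free and, for all pieces $\pi$ and tuples $\bar a$ over $X$,
\[ \bX^*\models\pi(\bar a)\quad\text{implies}\quad\bX\models R_\pi(\bar a). \]

\noindent
{\bf Claim 2.} The condition $\bX^*\models\pi(\bar a)$ is expressed in $\bX$ by an existential formula, and $\mathcal K=\fm{\phi}$ for an equality-free universal sentence $\phi$.

Let $L$ be the largest number of tuples in a $\lambda$-structure with $n$ elements. If $\bX^*\models\pi(\bar a)$, then a witnessing homomorphism needs the copies attached to at most $L$ facts, one for each tuple of $\pi$. These facts and the entries of $\bar a$ form a structure $\bY$ with at most $(L+1)n$ elements such that $\bY^*\models\pi(\bar a)$. Consequently, $\bX^*\models\pi(\bar a)$ if and only if there are a structure $\bY$ of at most this size, a tuple $\bar y$ with $\bY^*\models\pi(\bar y)$, and a homomorphism $\bY\to\bX$ that maps $\bar y$ to $\bar a$. There are finitely many such pairs $(\bY,\bar y)$ up to isomorphism, which gives the existential formula. For each pair, include in $\phi$ the clause stating that the facts of $\bY$ imply $R_\pi(\bar y)$. The same argument applies to homomorphisms from members of $\mathcal F$. We thus complete $\phi$ by forbidding the conjunction of the facts of $\bY$ whenever $|Y|\leq(L+1)n$ and $\bY^*$ is not $\mathcal F$-free.

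\medskip\noindent
{\bf Claim 3.} Let $(\bB_1,\bB_2)$ be a diagram in $\mathcal K$ and $\bU:=\bB_1\cup\bB_2$. Let $h\colon\bG\to\bU^*$ be a homomorphism, where $|G|\leq n$ and every component of $\bG$ meets $h^{-1}(B_1^*)$. Then some homomorphism $\bG\to\bB_1^*$ agrees with $h$ on $h^{-1}(B_1^*)$.

Let $\bH$ consist of the facts of $\bG$ whose images are not facts of $\bB_1^*$, together with their entries. Every element of $\bG$ that is mapped outside $B_1^*$ is non-isolated and hence belongs to $\bH$. If $\bH$ is empty, then $h$ itself works. Otherwise, $h$ maps $\bH$ into the copies attached to facts of $\bB_2$ that are not facts of $\bB_1$. Let $\bar g$ list the elements of $\bH$ that are mapped into $B_1^*$; their images lie in $B_1\cap B_2$. A component of $\bH$ that avoids $\bar g$ would be a component of $\bG$ that avoids $h^{-1}(B_1^*)$. So $\pi:=(\bH,\bar g)$ is a piece, and $\bB_2^*\models\pi(h(\bar g))$. Therefore $R_\pi(h(\bar g))$ holds in $\bB_2$, and thus in $\bB_1$. This yields a homomorphism $\bH\to\bB_1^*$ that agrees with $h$ on $\bar g$. Together with $h$ on $G\setminus H$, it proves the claim.

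\medskip
Now let $(\bB_1,\bB_2)$ be a one-point diagram in $\mathcal K$ with union $\bU$. Claim~3 and its symmetric version have two consequences. First, $\bU^*$ is $\mathcal F$-free, since the members of $\mathcal F$ are connected. Second, if $\bU^*\models\pi(\bar a)$ and $\bar a$ lies in $B_i$, then $R_\pi(\bar a)$ already holds in $\bB_i$. Let $\bC$ be obtained from $\bU$ by adding all facts $R_\pi(\bar a)$ with $\bar a$ over $U$ and $\bU^*\models\pi(\bar a)$. Only mixed tuples are added, so by Claim~2 this construction is an amalgamation rule. There is a homomorphism $\bC^*\to\bU^*$ that fixes $U$ pointwise, and hence $\bC\in\mathcal K$. So the rule is correct for $\phi$. We add dummy variables to $\phi$ to match its width.

Finally, for $S\in\tau$ put
\[ \delta_S(\bar x):=\widehat S(\bar x)\wedge\bigwedge_{R\in\eta}\;\bigwedge_{\bar y}\big(\widehat R(\bar y)\vee\widehat{\overline R}(\bar y)\big), \]
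where $\bar y$ ranges over the tuples of length $\ar(R)$ with entries from $\bar x$. Then $\Psi_{\mathcal P}$, for $\mathcal P:=(\rho,\phi,\delta)$, is in LASNP. If $\bX\in\mathcal K$ witnesses $\bA\models\Psi_{\mathcal P}$, then the relations in $\lambda\setminus\tau$ that $\bX^*$ induces on $A$ give a decided $\mathcal F$-free expansion of $\bA$. Conversely, let $\bA'$ be such an expansion, and define $\bX$ on $A$ by $R_\pi:=\{\bar a\mid\bA'\models\pi(\bar a)\}$. Then $\bX^*$ maps to $\bA'$ fixing $A$ pointwise. So $\bX\in\mathcal K$, and $\bX$ witnesses $\bA\models\Psi_{\mathcal P}$. By Claim~1, the sentences $\Phi$ and $\Psi_{\mathcal P}$ are equivalent. \qed
\end{proof}

\section{The Arity Hierarchy}\label{sect:hierarchy}

We show that no bound on the arity suffices, even for first-order definable problems with binary input relations. For $k\geq 2$, let $\tau_k$ consist of the binary symbols $P_1,\dots,P_k,Q_1,\dots,Q_k$, and let
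\[ \Gamma_k:=\forall a,b,x_1,\dots,x_k\;\neg\bigwedge_{i\leq k}\big(P_i(a,x_i)\wedge Q_i(b,x_i)\big). \]
This is a connected GMSNP sentence without second-order quantifiers, so it can be expressed in LASNP and in AESO. The lower bound below uses the standard method of counting orbits.

\begin{theorem}\label{thm:hierarchy}
For every $k\geq 2$, the class $\fm{\Gamma_k}$ is in $\FBH_k$ but not in $\FBH_{k-1}$. Hence $\mathrm{AESO}_k$ is strictly more expressive than $\mathrm{AESO}_{k-1}$.
\end{theorem}
\begin{proof}
For the upper bound, let $\rho$ consist of copies of the symbols in $\tau_k$, denoted by the same letters, binary symbols $T_1,\dots,T_k$, and a $k$-ary symbol $R$. Let $\delta$ interpret each input symbol by its copy. Let $\phi$ be the universal closure of the conjunction of
\begin{align}
& P_i(a,x)\wedge Q_i(b,x)\Rightarrow T_i(a,b) \qquad (i\leq k), \label{eq:1}\\
& \textstyle\bigwedge_i P_i(a,x_i)\Rightarrow R(\bar x), \label{eq:2}\\
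& \textstyle\neg\bigwedge_i T_i(a,b), \label{eq:3}\\
& \textstyle\bigwedge_i Q_i(b,x_i)\Rightarrow\neg R(\bar x). \label{eq:4}
\end{align}
A structure satisfies $\Gamma_k$ if and only if it expands to a model of $\phi$: take the least relations $T_i$ and $R$ that satisfy (\ref{eq:1}) and (\ref{eq:2}). As $\fm{\Gamma_k}$ is closed under inverse homomorphisms, it remains by Lemma~\ref{lem:basic} to prove the AP.

Given a diagram, put $B_0:=B_1\cap B_2$, and add to $\bB_1\cup\bB_2$ the tuples required by (\ref{eq:1}) and (\ref{eq:2}). No new tuple lies inside $B_1$. Indeed, if the remaining variable of the clause takes a value outside $B_1$, then the tuple lies in $B_0$ and is already present in $\bB_2$. By symmetry, no new tuple lies inside $B_2$.

Suppose that (\ref{eq:3}) fails for $a,b$. Then $a$ and $b$ lie outside $B_0$ and on different sides. The witnesses $x_i$ for the facts $T_i(a,b)$ therefore lie in $B_0$. So $R(\bar x)$ holds on the side of $a$ and fails on the side of $b$, which is impossible.

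Suppose that (\ref{eq:4}) fails for $b,\bar x$. If $b\notin B_0$, then $\bar x$ lies on the side of $b$. Since both sides satisfy (\ref{eq:4}), we must have $b\in B_0$, and $\bar x$ must meet both $B_1\setminus B_0$ and $B_2\setminus B_0$. Thus $R(\bar x)$ was added because of an element $a$, which necessarily lies in $B_0$. But then $T_i(a,b)$ holds for all $i$, contrary to (\ref{eq:3}). This proves the AP.

For the lower bound, suppose that $\fm{\Gamma_k}=\Csp(\bC)$, where $\bC$ is a first-order reduct of a homogeneous structure $\bB$ with $c$ relations of arity at most $k-1$. By homogeneity, $\bB$ has at most $s^s\,2^{cs^{k-1}}$ orbits of $s$-tuples.

For $H\subseteq\{1,\dots,n\}^k$, define a structure $\bA_H$ with elements $x_{i,j}$ for $i\leq k$ and $j\leq n$, and elements $v_{\bar\jmath}$ for $\bar\jmath\in\{1,\dots,n\}^k$. For each $i$, put the pair $(v_{\bar\jmath},x_{i,j_i})$ into $P_i$ if $\bar\jmath\in H$, and into $Q_i$ otherwise. Then $\bA_H\models\Gamma_k$, so there is a homomorphism $h_H\colon\bA_H\to\bC$. For large $n$, the number $2^{n^k}$ of sets $H$ exceeds the number of orbits of $kn$-tuples. After composing with an automorphism of $\bB$, we thus find $H\neq H'$ such that $h_H$ and $h_{H'}$ agree on all $x_{i,j}$. Say $\bar\jmath\in H\setminus H'$. Then $a:=h_H(v_{\bar\jmath})$, $b:=h_{H'}(v_{\bar\jmath})$, and the images of the $x_{i,j_i}$ induce a finite substructure of $\bC$ that violates $\Gamma_k$. This contradicts $\Csp(\bC)=\fm{\Gamma_k}$. \qed
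\end{proof}

\begin{remark}
The sentence $\Gamma_3$ belongs to connected MMSNP and has only binary relation symbols, but it is not equivalent to an ASNP sentence. So the inclusion of binary connected MMSNP and GMSNP in ASNP, asserted in the January 2020 version of~\cite{BKS}, does not hold as stated: passing to a homogeneous expansion can increase the arity. By Theorem~\ref{thm:gmsnp}, the inclusion holds for LASNP.
\end{remark}

\section{Conclusion and Open Problems}

The CSPs in the scope of the Bodirsky--Pinsker conjecture are exactly the problems expressible in AESO, a fragment of existential second-order logic with polynomial-time decidable syntax. The conjectured complexity dichotomy, which we do not settle, is therefore a statement about one logic, with no bound on the arities. Within monotone SNP, the logic LASNP has a decidable syntax, comes with explicit templates, and unites ASNP with connected GMSNP. We leave three questions.

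\begin{enumerate}
\item Does LASNP express every problem in $\FBH$?
\item If not, does some other decidable set of SNP sentences express exactly $\FBH$?
\item Is every problem in AESO polynomial-time equivalent to a problem in ASNP? Theorem~\ref{thm:hierarchy} only separates their expressive power.
\end{enumerate}

\end{document}
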